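# Tight Worst-case Bounds on Critical Regions in Multi-area Economic Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case number of critical regions of one area in multi-area economic dispatch is determined, for DC power flow and separable, strictly convex quadratic costs. Let the area have at most $n$ buses, $r$ independent loops and $b$ boundary buses, and put $\kappa=2r+3b-2$. For $n\ge10\kappa$, the maximum lies between $(n/2\kappa)^\kappa$ and $(Cn/\kappa)^\kappa$, where $C$ is an absolute constant. For two areas joined by one tie-line, fixed $r$ and a sufficiently small constant step size, critical region projection takes $\Theta(n^{2r+1})$ iterations in the worst case. Each loop therefore costs a factor of $n^2$. The iteration lower bound holds under all assumptions of the method's convergence theorem, for every step size that the theorem allows.

## I. Introduction

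### A. Motivation

Critical region projection (CRP), introduced by Guo, Tong, Wu, Zhang and Sun [1], coordinates neighboring system operators through their boundary phase angles. Each operator reports the region of boundary states on which its active constraints stay the same, together with its cost there. A coordinator optimizes over the reported regions and then steps into a new one.

The convergence guarantee rests on the number of regions being finite. The tests in [1] need at most five iterations, and the method is aimed at systems with few boundary buses. It is natural to ask how far "finite" can be improved when the boundary is small and the network is only weakly meshed.

### B. Related Works

Guo, Bose and Tong [2] developed a counterpart of CRP for linear costs. They expect its iteration count to grow with the number of regions but give no rate. The possibility of exponentially many regions is also noted in work on price forecasting [3].

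Exponential examples with one parameter are known for linear programs [4], support vector machines [5] and network flows with piecewise quadratic costs [6]. They do not give the dependence on the number of loops of a DC network. For linear programs, region counts can be bounded through the edge directions of the feasible polytope [7]. The closest tight polynomial bound that we know is due to Bento, Furmaniak and Ray [8]: the weighted fused lasso, a one-parameter problem on a path, has $\Theta(n^2)$ segments in the worst case.

Several of our tools are borrowed. Repeated folding of an interval underlies the Klee–Minty example [9] and lower bounds for neural networks [10]. Our clipping recursions are the usual dynamic program for total variation problems on trees [11]. Monotonicity of optimal flows is studied in [12], and the use of Helly's theorem to describe an optimum by few constraints follows [13].

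### C. Summary of contributions

Put $\kappa=2r+3b-2$ and assume $n\ge10\kappa$. In the model of Section II we prove the following.

i) An area can have $(n/2\kappa)^\kappa$ full-dimensional critical regions (Theorem 1).

ii) No area has more than $(Cn/\kappa)^\kappa$ critical regions, even when degenerate and lower-dimensional regions are counted (Theorem 2).

iii) With one tie-line and a small constant step size, the same bounds hold for the worst-case number of CRP iterations, up to constant factors (Theorem 3).

The iteration count is thus linear for radial areas, cubic with one loop and quintic with two. It is exponential when $r$ is a small constant fraction of $n$.

Section II gives the model and Section III the construction. Section IV proves the upper bound, and Section V applies both to CRP.

## II. Problem Decomposition

### A. Local optimization

An *area* is a connected DC network with $b\ge1$ boundary buses. Its number of loops is $r=\#\text{lines}-\#\text{buses}+1$. Each line has a reactance $x>0$ and a limit $|f|\le F$ with $F>0$. As in [1], we assume:

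A1) Boundary buses carry no generation.

A2) Every bus has a load, and every internal bus has one unit.

Each unit has lower and upper limits and a strictly convex quadratic cost in its own output.

The operator minimizes total cost for a given boundary state. That state enters only through $b-1$ angle differences and $b$ imports, which form a vector $y\in\mathbb R^{2b-1}$. For feasible $y$ the optimal outputs and flows are unique. The *pattern* records which limits are tight.

A *critical region* is the set of all $y$ with a given pattern. It is convex, because a convex combination of KKT points with the same pattern is another such point. Let $N(n,r,b)$ be the largest number of critical regions of an area with at most $n$ buses, $r$ loops and $b$ boundary buses.

### B. Coordinator's Optimization

With two areas and one tie-line, we fix one boundary angle as the reference. The other, $\bar\theta$, ranges over an interval $\Theta$. Let $J=J_1+J_2$ be the sum of the optimal local costs. The remaining assumptions of [1] are:

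A3) Both local problems are feasible throughout $\Theta$.

A4) The joint optimum is unique.

A5) At every local optimum, the boundary balance and the active constraints, written in the generation variables, are linearly independent.

One iteration of CRP minimizes $J$ over the intersection of $\Theta$ and the closures of the two current regions. It then moves from the minimizer $\bar\theta^*$ to $\bar\theta^*-\alpha J'(\bar\theta^*)$. We count iterations until $\bar\theta^*$ is the global optimum.

Let $M$ be the largest coefficient of $\bar\theta^2$ among the quadratic pieces of $J$. Theorem 2 of [1] requires, in particular, $\alpha<2/M$.

Call a run *descending* if every gradient step stays in $\Theta$ and lowers $J$. Under A5, $J$ is differentiable [1, Theorem 1], and there are finitely many possible points $\bar\theta^*$. Hence every run is descending when $\alpha$ is small enough.

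## III. Proposed Construction

### A. Architecture and General Approach

Suppose that two groups of units alternate in the merit order. As the sum of their outputs grows, the difference oscillates. We call this device a *fold*. Feeding the difference into another fold multiplies the number of oscillations.

One loop can hold two folds. Kirchhoff's voltage law passes the output of the first to the second, and the current law passes the output of the second to the next loop.

### B. A Cascade of Folds

Let $m\ge2$ be even and $w_i=m^{-i}$. A *cascade of length $k$* has variables $t_{ij}$ for $1\le i\le k$ and $1\le j\le m$. They lie in $[0,w_i]$, except that the lower bound of $t_{i1}$ is $-w_i$ and the upper bound of $t_{im}$ is $2w_i$.

Let $O_i$ and $E_i$ be the sums of $t_{ij}$ over odd and even $j$. For an input $z$, the cascade problem is

$$
\begin{aligned}
V(z)=\min_t\ \ &c(t)=\sum_{i,j}\Big((8m)^{k-i}\,j\,t_{ij}+\tfrac18t_{ij}^2\Big)\\
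\text{subject to}\ \ &O_1+E_1=z,\qquad O_{i+1}+E_{i+1}=O_i-E_i\quad(i<k).
\end{aligned}\tag{1}
$$

For $z\in[0,1]$, define $t^*(z)$ fold by fold: raise $t_{i1},t_{i2},\dots$ from $0$ to $w_i$, in this order, until the required sum is reached. By induction,

$$O_i-E_i=\operatorname{dist}(z,2w_i\mathbb Z)\in[0,w_i],\tag{2}$$

so the next fold can always be filled. Call a variable *marginal* if it is strictly between its bounds.

**Lemma 1:** Let $z\in[0,1]$.

i) Every feasible $t$ satisfies $c(t)\ge c(t^*)+\frac18\|t-t^*\|_1$.

ii) The pattern of $t^*$ is constant on each of the $m^k$ open intervals between consecutive multiples of $w_k$. These patterns are distinct.

iii) At most one fold has no marginal variable.

iv) The convex function $V$ is not differentiable at $1/2$.

*Proof:* i) Put $\Delta=t-t^*$, $d_i=\sum_j|\Delta_{ij}|$ and $d_0=0$. The constraints give $|\sum_j\Delta_{ij}|\le d_{i-1}$.

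In fold $i$ there is an index $h$ such that $t^*_{ij}$ is at its upper bound for $j<h$ and at its lower bound for $j>h$. Therefore

$$
\sum_j j\Delta_{ij}=\sum_j(j-h)\Delta_{ij}+h\sum_j\Delta_{ij}
\ge\sum_{j\ne h}|\Delta_{ij}|-md_{i-1}
\ge\tfrac12d_i-2md_{i-1}.
$$

The last step uses $d_i\le2\sum_{j\ne h}|\Delta_{ij}|+d_{i-1}$. After weighting by $(8m)^{k-i}$ and summing, the linear cost rises by at least $\frac14\|\Delta\|_1$. Since $0\le t^*_{ij}\le\frac12$, the quadratic cost falls by at most $\frac18\|\Delta\|_1$.

ii) The marginal variables of folds $1,\dots,i-1$ confine $z$ to an interval of length $w_{i-1}$. By (2), the input of fold $i$ maps the closure of this interval affinely onto $[0,w_{i-1}]$. The marginal variable of fold $i$ selects one of its $m$ equal parts.

iii) If the input of fold $i$ is $0$ or $w_{i-1}$, its first or last variable is marginal, because of the widened bounds. So fold $i$ has no marginal variable exactly when $z$ is a multiple of $w_i$ but not of $w_{i-1}$. This holds for at most one $i$.

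iv) For $0<s<w_1$, the midpoint of $t^*(\frac12+s)$ and $t^*(\frac12-s)$ is feasible for input $\frac12$. Its $\ell_1$ distance from $t^*(\frac12)$ is at least $s$. Convexity of $c$ and part i) give $V(\frac12+s)+V(\frac12-s)-2V(\frac12)\ge s/4$. $\square$

### C. Network Realization

**Theorem 1:** For every even $m\ge2$, there is an area with $r$ loops, $b$ boundary buses and $\kappa m+6r+5b-3$ buses that has at least $m^\kappa$ full-dimensional critical regions. In particular, $N(n,r,b)\ge(n/2\kappa)^\kappa$ for $n\ge10\kappa$.

*Proof:* All reactances are one. Some lines, specified below, are called *pinned*. Choose base angles that give each pinned line a nonzero flow, and set its limit to the magnitude of that flow. Choose loads, base outputs and base imports consistent with these angles. All other line limits are too large to bind. From now on, all quantities are deviations from this base.

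Each cascade variable $t$ belongs to its own unit, whose output deviates by $+t$ (it *injects*) or $-t$ (it *withdraws*). A group of such units is attached to a bus by a radial feeder with one bus per unit. Every other internal bus has an *idle* unit, with deviation $t\in[0,1]$ and cost $t^2$.

Consider first the dispatches in which pinned lines and idle units have zero deviation. Take $r$ copies of the following hexagon.

```
              withdraw O      withdraw E'
                  (1)============(6)
                 /                  \
    input --> (2)                    (5) --> output
                 \                  /
                  (3)============(4)
              withdraw E       inject O'
```
*Fig. 1. One loop holding two consecutive folds. Double lines are pinned.*

The flows $2\to1$, $2\to3$, $4\to5$ and $5\to6$ equal $O$, $E$, $O'$ and $E'$. The current law at buses 2 and 5 and the voltage law around the hexagon read

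$$\text{input}=O+E,\qquad O'+E'=O-E,\qquad\text{output}=O'-E'.\tag{3}$$

Conversely, if (3) holds, these flows satisfy both laws and so are the DC power flow.

Connect a boundary bus $B_1$, the $r$ hexagons and one final bus in series. All units of a last fold withdraw at the final bus. This realizes a cascade of length $2r+1$ whose input is the import at $B_1$.

For each further boundary bus $B_i$, add two pieces.

- Take a copy of the path 4–5–6 with its fold. Join bus 4 to $B_i$ and bus 6 to $B_1$ by pinned lines, and let another fold withdraw at bus 5. The angle difference between $B_i$ and $B_1$ is $O'+E'$, so it drives a cascade of length 2.
- Join $B_i$ to a new bus at which a fold withdraws. The import at $B_i$ drives this cascade of length 1.

These pieces create no loops. The $2b-1$ coordinates of $y\in[0,1]^{2b-1}$ now drive separate cascades of total length $2r+1+3(b-1)=\kappa$. With the costs (1), Lemma 1 gives $m^\kappa$ open boxes with distinct patterns.

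It remains to make the zero deviations optimal. Let $\sigma\ge0$ be the total slack of the pinned limits and of the lower limits of the idle units. Hoffman's theorem [14] states that the distance from a point to a nonempty polyhedron $\{g:Ag\le a\}$ is at most a constant, depending only on $A$, times the largest constraint violation. Hence every feasible dispatch is within $H\sigma$ of a feasible dispatch with $\sigma=0$, where $H$ does not depend on $y\in[0,1]^{2b-1}$.

The cost is Lipschitz on the bounded range of outputs. Adding $\Lambda\sigma$ for a large constant $\Lambda$ therefore forces $\sigma=0$. Since $\sigma$ is affine in the outputs and $y$, this amounts to changing the units' linear cost coefficients.

Finally, the area has at most $(m+3)\kappa$ buses. If $n\ge10\kappa$, the largest even $m\le n/\kappa-3$ is at least $n/2\kappa$. $\square$

## IV. Counting Critical Regions

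The construction keeps the same lines congested in all the regions counted. In a general area, congestion can also move along long loops. We show that this does not raise the exponent.

**Theorem 2:** There is an absolute constant $C\ge3$ such that $N(n,r,b)\le(Cn/\kappa)^\kappa$ for all $n\ge\kappa$.

The *position* of a number relative to a finite set is the list of signs of its differences from the members of the set. A *face* of a family of affine functions is a maximal nonempty set on which all their signs are constant. Faces are convex.

### A. Optimality Conditions and Radial Parts

Let $\pi_v$ be the multiplier of the balance at bus $v$, called its price. Let $\eta_{uv}=-\eta_{vu}$ be the multiplier of $\theta_u-\theta_v=x_{uv}f_{uv}$. A *state* is an optimal dispatch for some $y$, together with any choice of multipliers. The KKT conditions give three facts.

- The net injection at an internal bus is a clipped, nondecreasing affine function of its price.
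- For every line,
$$\pi_v-\pi_u+x_{uv}\eta_{uv}>0\ \Rightarrow\ f_{uv}=F_{uv},\qquad \pi_v-\pi_u+x_{uv}\eta_{uv}<0\ \Rightarrow\ f_{uv}=-F_{uv}.\tag{4}$$
- The vector $\eta$ is conserved, as a flow, at each internal bus.

By the last fact, $\eta$ lies in a space of dimension $\rho=r+b-1$, which we identify with $\mathbb R^\rho$. Note that $\kappa=2\rho+b$.

Repeatedly delete internal buses of degree one, and call the remainder the *core*. Each core bus $v$, with the deleted buses hanging from it, forms a tree with $n_v$ buses.

**Lemma 2:** In every state, the net injection of this tree, excluding any import, is $s_v(\pi_v)$ for a fixed continuous nondecreasing function $s_v$ with $O(n_v)$ affine pieces. The pattern of the tree is determined by the position of this injection relative to $O(n_v)$ fixed numbers.

*Proof:* Conservation gives $\eta=0$ on the tree. Define $s_v$ recursively as the net injection function of $v$ itself, plus the functions $s_u$ of its children, each clipped to $[-F_{uv},F_{uv}]$. By induction and (4), the flow from $u$ to $v$ is the clipped value of $s_u(\pi_v)$. Each unit and each clipping adds at most two breakpoints.

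All summands are nondecreasing in the same price, so each is a nondecreasing function of their sum. By induction, every output and every flow toward the root is a nondecreasing function of the tree's net injection. Two numbers per unit or line therefore decide which limit, if any, is tight. $\square$

Call the position in Lemma 2 the *status* of $v$. Choose $O(n_v)$ prices, the *thresholds* of $v$, such that on each position of $\pi$ relative to them, $s_v(\pi)$ is affine and its status is constant.

### B. Corridors

A *junction* is a boundary bus or a bus of degree at least three in the core. The core lines split into *corridors*: paths between junctions, possibly closed, with no junction inside. If there are $p$ junctions, there are $p-1+r$ corridors, and counting degrees gives $2(p-1+r)\ge3(p-b)$. So there are at most $\kappa$ junctions and $2\kappa$ corridors.

Number the buses of a corridor $0,\dots,\ell+1$. Line $j$ carries flow $f_j$ from bus $j+1$ to bus $j$. In this subsection, $\eta$ denotes the common multiplier of these lines, in the same direction. Let $X_j$ be the total reactance between buses $0$ and $j$, and put $\tau_j=\pi_j-\eta X_j$. Then

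$$f_{j-1}=f_j+s_j(\tau_j+\eta X_j),\qquad \tau_j>\tau_{j+1}\Rightarrow f_j=F_j,\qquad \tau_j<\tau_{j+1}\Rightarrow f_j=-F_j.\tag{5}$$

The *size* $\mu$ of the corridor is $\ell+1$ plus the number of thresholds of buses $1,\dots,\ell$. A line is *congested* if it is at a limit.

Fix a sign $\varepsilon$. With $[\,\cdot\,]_j$ denoting clipping to $[-F_j,F_j]$, define functions of $(\tau,\eta)\in\mathbb R^2$ by

$$S_\ell=\varepsilon F_\ell,\qquad S_{j-1}=\big[S_j+s_j(\tau+\eta X_j)\big]_{j-1}.\tag{6}$$

They are continuous, and nondecreasing in $\tau$. Let $h$ be the first index with $|S_h|=F_h$. Then

$$S_0=S_j+\sum_{i=1}^{j}s_i(\tau+\eta X_i)\qquad\text{for all }j\le h.\tag{7}$$

The *head* at $(\tau,\eta)$ consists of $h$, the sign of $S_h$, and the statuses of $s_i(\tau+\eta X_i)$ for $1\le i\le h$.

**Lemma 3:**

i) If the first congested line of a state is $a$, with $f_a=\varepsilon F_a$, then $f_j=S_j(\pi_0,\eta)$ for all $j\le a$. The head therefore gives the true pattern up to line $a$.

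ii) For fixed $\eta$, the value of $S_0$ determines the head.

iii) There are $O(\mu)$ affine functions on the plane whose faces can each be split into at most $3^6$ convex *cells*, such that on each cell $S_0$ is affine and the head is constant.

*Proof:* i) By symmetry take $\varepsilon=+$, and put $\tau=\pi_0$. We show by downward induction that $\tau_j\le\tau$ implies $f_j\le S_j$. This is clear for $j=\ell$.

Suppose $\tau_{j-1}\le\tau$. If $\tau_j>\tau_{j-1}$, then $f_{j-1}=-F_{j-1}\le S_{j-1}$. Otherwise $\tau_j\le\tau$, so $f_{j-1}\le S_j+s_j(\tau+\eta X_j)$, and clipping both sides proves the claim.

The lines before $a$ are uncongested, so $\tau_0=\dots=\tau_a=\tau$. Thus $S_a=F_a=f_a$, and (5) and (6) agree from $a$ down to $0$.

ii) Let $\tau\le\tau'$ give the same $S_0$, and let $j$ be the smaller of their two indices $h$. Equation (7) holds for both, and each of its terms is nondecreasing in $\tau$. So the terms agree one by one, and the heads agree.

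iii) Start with the functions $\tau+\eta X_i-c$ for all thresholds $c$ of all buses $1\le i\le\ell$. Let $a^\pm(\tau,\eta)$ be the first $j$ with $S_j=\pm F_j$, or $\ell+1$ if there is none. We add $O(\ell+1)$ functions so that each of $a^+$ and $a^-$ takes at most two values on any face. By symmetry it suffices to treat $a^+$, which is nonincreasing in $\tau$.

Fix $j\le\ell$, and use the coordinates $(u,\eta)$ with $u=\tau+\eta X_j$. Suppose $a^+=j$ at some point, and increase $\eta$ with $u$ fixed. The prices beyond bus $j$ rise, so $S_j$ stays at $F_j$. The prices at buses $1,\dots,j$ do not rise, so $S_0,\dots,S_{j-1}$ stay below their upper limits. Hence the intervals

$$I_j(\eta)=\{u:a^+=j\}$$

grow with $\eta$. If all are empty, add nothing. Otherwise let $\eta_j$ be the infimum of the $\eta$ with $I_j(\eta)\neq\emptyset$. By compactness, some $u_j\in[-\infty,\infty]$ lies in the closure of every nonempty $I_j(\eta)$. Add each of the functions $\eta-\eta_j$ and $u-u_j$ whose constant is finite.

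Suppose $a^+$ takes values $j'<j<j''$ on one face. Then $I_j(\eta)\ne\emptyset$ throughout that face. At the point with value $j'$, monotonicity gives $u\ge u_j$. At the point with value $j''$ it gives $u<u_j$, strictly because $\{a^+>j\}$ is open. So $u_j$ is finite and $u-u_j$ has two signs on the face, a contradiction.

On each face there are now at most four candidates for $h$ and the sign of $S_h$. Each gives an affine expression $\pm F_h+\sum_{i\le h}s_i$. Split the face by the signs of the at most six differences of these expressions.

On a resulting cell, any two expressions are identical or nowhere equal. The function $S_0$ is continuous and always equals one of them, so the set of candidates equal to $S_0$ is constant on the cell. By (7), the true candidate is the one of least index in this set. The statuses are constant on the face, so the head is constant on the cell. $\square$

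**Lemma 4:** A corridor has $O(\mu^2)$ *special values* with the following property. In a state with a congested line in the corridor, the pattern between the first and last congested lines is determined by these two lines, their signs, and the position of $\eta$ relative to the special values.

*Proof:* We treat the lines first. Fix a line $j$ and the two signs. Consider all states with these signs whose first congested line is at most $j$ and whose last is at least $j$. We claim that among them $f_j$ is a nondecreasing function of $\eta$.

Take two such states with $f_j>f'_j$. Let $i,\dots,k$ be the maximal run of lines containing $j$ on which $f>f'$. If the first sign is $+$, the first congested line of the primed state is outside the run. If it is $-$, the same holds for the unprimed state. Hence $i\ge1$, and similarly $k\le\ell-1$.

By maximality, bus $i$ injects less in the unprimed state and bus $k+1$ injects more. So $\pi_i<\pi'_i$ and $\pi_{k+1}>\pi'_{k+1}$. On the run, $f>-F$ and $f'<F$, so (5) gives $\tau_{k+1}\le\tau_i$ and $\tau'_{k+1}\ge\tau'_i$. Therefore

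$$\eta(X_{k+1}-X_i)\ge\pi_{k+1}-\pi_i>\pi'_{k+1}-\pi'_i\ge\eta'(X_{k+1}-X_i).$$

Thus $\eta>\eta'$, proving the claim. Two special values for each line and pair of signs now decide which limit, if any, is tight.

Next let bus $i$ lie between congested lines. Apply Lemma 3 i) to the two parts of the corridor that start at $i$. The two signs needed are known from the pattern of the lines. The balance at $i$ becomes

$$\Psi(\pi_i,\eta):=s_i(\pi_i)+S^{\rm left}(\pi_i,\eta)+S^{\rm right}(\pi_i,\eta)=0,$$

with all three terms nondecreasing in $\pi_i$.

Fix a threshold $c$ of bus $i$. With $\pi_i=c$, all prices used by either recursion move in one direction as $\eta$ grows. Each clipping then acts on a monotone function and adds at most two breakpoints. So $\Psi(c,\cdot)$ has $O(\mu)$ affine pieces, and $O(\mu)$ special values determine its sign. Over all buses, thresholds and four choices of signs, this gives $O(\mu^2)$ values.

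If $\Psi(c,\eta)=0$ for some threshold $c$, monotonicity of the three terms gives $s_i(\pi_i)=s_i(c)$. Otherwise the signs locate $\pi_i$ relative to every threshold. In both cases the status of $i$ is determined. $\square$

### C. Proof of Theorem 2

*Islands.* Call a corridor *open* if none of its lines is congested, and *blocked* otherwise. The *mode* of a state records which corridors are blocked, and the signs of their first and last congested lines. There are at most $5^{2\kappa}$ modes. Fix one.

The junctions and open corridors form connected components, called *islands*. An island is *interior* if it has no boundary bus. By (4), the prices on an island $K$ are

$$\pi_v=\tau_K+L_v(\eta),$$

where $\tau_K$ is the price at a chosen root and $L_v$ is a linear form obtained along a fixed spanning tree. We use this formula for all $(\tau_K,\eta)\in\mathbb R^{1+\rho}$.

Let $\Psi_K(\tau_K,\eta)$ be the sum of the functions $s_v$ over $K$ and of the functions $S_0$ for the ends of blocked corridors at $K$. The mode supplies the signs $\varepsilon$. By Lemma 3 i), every state satisfies $\Psi_K=0$ for each interior island.

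The *label* of $K$ consists of the statuses of its buses and the heads at these corridor ends. A *cell of $K$* is obtained by fixing the position of each price of $K$ relative to its thresholds, and the cell of Lemma 3 at each end. We have three facts.

(a) Each cell of $K$ is convex. On it, $\Psi_K$ is affine and the label is constant.

(b) If $\Psi_K(\tau,\eta)=\Psi_K(\tau',\eta)$, the two labels agree. Indeed, all summands are nondecreasing in $\tau$, so they agree one by one, and Lemma 3 ii) applies.

(c) By Lemmas 2–4, the pattern is determined by the labels of the islands and, for each blocked corridor $P$, the position of its multiplier $\eta_P$ relative to its special values.

*A short code for each pattern.* Choose one state, a *sample*, for each pattern in the mode. For a sample $\xi$, define compact convex subsets of $\mathbb R^\rho$:

- For an interior island $K$, let $D_K$ be the convex hull of the vectors $\eta$ of all samples in the same cell of $K$ as $\xi$.
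- For a blocked corridor $P$, let $D_P$ be the convex hull of the vectors $\eta$ of all samples with the same position of $\eta_P$ as $\xi$.

All these sets contain $\eta(\xi)$. Let $\eta^*$ be the point of least Euclidean norm in their intersection. An empty family has intersection $\mathbb R^\rho$.

Helly's theorem states that a finite family of convex sets in $\mathbb R^\rho$ with no common point has at most $\rho+1$ members with no common point. Apply it to these sets and the open ball $\{\|\eta\|<\|\eta^*\|\}$. The ball must be one of the chosen members. So there is a set $I$ of at most $\rho$ islands and corridors whose sets alone have $\eta^*$ as their common point of least norm.

The *code* of $\xi$ consists of $I$, the cell or position of $\xi$ for each member of $I$, and its cell for each island that has a boundary bus.

The code determines $\eta^*$. Since $\eta^*\in D_P$, it determines the position for every blocked corridor. For an interior island $K$, fact (a) and $\eta^*\in D_K$ give a point $(\tau,\eta^*)$ in the cell of $\xi$ with $\Psi_K=0$. By (b), $\eta^*$ determines the label of $K$. By (c), different samples have different codes.

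*Counting codes.* There are at most $2^{3\kappa}$ choices of $I$. Fix one, with $k$ islands and $k'$ corridors, so that $k+k'\le\rho$. The code depends only on $\eta$ and on the $\tau_K$ of at most $k+b$ islands. These form a point in a space of dimension $D\le\rho+k+b$.

Consider two kinds of affine functions on this space. The *ordinary* ones come from the thresholds and from Lemma 3 iii), and there are $O(n)$ of them. The *special* ones compare $\eta_P$ with the special values, for $P\in I$. They form $k'$ parallel families of sizes $O(\mu_P^2)$, where $\sum_P\mu_P=O(n)$. There are at most $4\kappa$ corridor ends, so each face yields at most $3^{24\kappa}$ codes.

Any family of affine functions has at most $\sum_T2^{|T|}$ faces, where $T$ ranges over the subfamilies with linearly independent gradients. This follows by induction: adding a nonconstant function creates at most two new faces for each old face that meets its zero set.

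Suppose $T$ has $i$ special and $j$ ordinary members. Independence allows at most one member from each parallel family. Thus $i\le k'$ and $i+j\le D$, so

$$2i+j\le\rho+k+k'+b\le2\rho+b=\kappa.$$

Summing over sets $Q$ of $i$ corridors gives

$$\sum_Q\prod_{P\in Q}\mu_P^2\le\Big(\frac{(\sum_P\mu_P)^i}{i!}\Big)^2.$$

Hence, for an absolute constant $C_0\ge1$, the number of such $T$ is at most

$$\frac{(C_0n)^{2i+j}}{i!\,i!\,j!}\le\frac{(3C_0n)^{2i+j}}{(2i+j)!}\le\frac{(3C_0n)^\kappa}{\kappa!},$$

where the last step uses $n\ge\kappa$. All other factors, including the choices of $i$ and $j$, are $2^{O(\kappa)}$. The inequality $\kappa!\ge(\kappa/e)^\kappa$ completes the proof. $\square$

## V. Performance Analysis

### A. Iteration Count of CRP

**Theorem 3:** Consider two areas joined by one tie-line, each with at most $n$ buses and at most $r$ loops. Let $\kappa=2r+1$ and $n\ge10\kappa$.

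i) Under A1–A5, every descending run of CRP has at most $2(Cn/\kappa)^\kappa$ iterations.

ii) There is such a system, satisfying A1–A5, on which CRP started at $\bar\theta=0$ needs at least $\frac16(n/2\kappa)^\kappa$ iterations for every step size $0<\alpha<2/M$.

*Proof:* i) After a descending step, the cost is below its minimum over the current pair of regions. That pair never recurs. Two partitions of an interval into $N_1$ and $N_2$ intervals produce fewer than $N_1+N_2$ pairs. Now apply Theorem 2, whose bound increases with $\kappa$ for $\kappa\le n$.

ii) Area 1 is the network of Theorem 1 with $b=1$ and $m\ge n/2\kappa$. Put $w=m^{-\kappa}$. Let $L\ge1$ be a Lipschitz constant of $V$ on $[0,1]$, and put $\delta=w/(16L)$.

Replace the idle unit next to $B_1$ by a *buffer* that injects $t_0\in[-1,1]$ at cost $t_0^2/(2\delta)$. Choose $\Lambda$ after this change. Take the base import to be $-\frac14$ and the tie-line reactance to be one, with $B_1$ as the reference. The import deviation is then $q=\bar\theta+\frac14$. Let $\Theta$ correspond to $q\in[\frac18,\frac78]$. Up to a constant,

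$$J_1(q)=\min_z\Big\{V(z)+\frac{(z-q)^2}{2\delta}\Big\}.$$

The minimizer over $[0,1]$ satisfies $|z-q|\le\delta L<\frac18$. It is interior, so by convexity it is the true minimizer. It is continuous in $q$, and $J_1'(q)=(q-z)/\delta$ has magnitude at most $L$.

Area 2 has one boundary bus and one internal bus, with limits that never bind. Its unit has cost

$$J_2(q)=(q-\tfrac34)^2-J_1'(\tfrac34)\,q.$$

The unique joint optimum is $q=\frac34$, and $|J'|\le4L$ on $\Theta$. Assumptions A1–A4 hold.

For A5, only area 1 needs checking. Apart from unit bounds, its active constraints are the boundary balance and the $2r$ pinned limits. With the idle units fixed, these $\kappa$ equations are equivalent to the $\kappa$ cascade equations, by (3). It suffices to show that the latter have full rank in the marginal variables.

The buffer is marginal and occurs only in equation 1. A marginal variable of fold $j$ occurs with coefficient $\pm1$ in equations $j$ and $j+1$, or only in equation $j$ if $j=\kappa$. By Lemma 1 iii), there is an $i$ such that every fold other than $i$ has a marginal variable. The buffer and folds $1,\dots,i-1$ give a nonsingular triangular block on equations $1,\dots,i$. The later folds give one on the remaining equations. So A5 holds.

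It remains to bound the progress of an iteration. By Lemma 1 ii), $z$ varies by at most $w$ on a critical region. Each region therefore has length at most $w+2\delta L=\frac98w$ in $q$.

By Lemma 1 iv), the minimizer stays at $z=\frac12$ on the interval $q\in\frac12+\delta\,\partial V(\frac12)$, which has positive length. Hence $M\ge1/(2\delta)$, and every allowed step size is less than $4\delta$. A gradient step thus moves $q$ by at most $16\delta L=w$.

Each iteration moves $q$ by less than $3w$ in total. Going from $\frac14$ to $\frac34$ takes at least $1/(6w)=m^\kappa/6$ iterations. $\square$

### B. Discussions

With $r=1$ and $m=100$, area 1 has 308 buses and a single loop, and CRP needs more than $166{,}000$ iterations. The same two lines are congested throughout, so knowing the congested lines in advance does not reduce the count. Any prescribed step size, such as the $10^{-4}$ used in [1], satisfies $\alpha<2/M$ once all costs are multiplied by a small constant.

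The examples use capacities and prices of widely different magnitudes, so they are consistent with the fast convergence observed in [1]. Theorem 3 ii) concerns the constant-step rule of CRP and makes no claim about other coordinators. For $b\ge2$ we have determined the exponent of the region count, but not how many of those regions one run of CRP can visit.

## VI. Conclusion

For fixed $r$ and $b$, a DC area with separable, strictly convex quadratic costs has $\Theta(n^{2r+3b-2})$ critical regions in the worst case. With one tie-line and a small constant step size, the finite convergence of CRP can be sharpened to $O(n^{2r+1})$ iterations, and this exponent cannot be lowered.
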